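# Seven Regret Rates: A Classification of Mobility-Aware Sensor Scheduling and the Exact Value of Meta-Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—In cooperative perception, a vehicle can learn which neighbors are worth listening to from the gains it has already obtained, or from meta-information that may be noisy and may have a price. Nearly matching regret bounds are known when one source is scheduled at a time, the gains are independent, and the scheduled gain is the only feedback. This paper treats every finite protocol whose gains and feedback are linear in a hidden traffic state that diffuses by $\sigma$ per slot. This includes correlated sources and multi-source scheduling with arbitrary overlaps. We prove that the optimal long-run regret per slot has one of exactly seven orders: $0$, $\sigma^2$, $\sigma^2\log^2(1/\sigma)$, $\sigma^{4/3}$, $\sigma$, $\sigma^{4/5}$ or $1$. Rank conditions decide which order applies. For protocols without degenerate ties, we also determine the exact leading constant at order $\sigma^2\log^2(1/\sigma)$, where learning from past gains normally lies. As $\sigma\to0$, free meta-information with any fixed positive noise level divides this regret by exactly four. Meta-information with any fixed price, even if exact, leaves its leading term unchanged.

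**Index Terms**—Cooperative perception, sensor scheduling, restless bandits, partial monitoring, value of information.

## I. Introduction

Cooperative perception (CP) lets an automated vehicle see behind obstacles by using sensor data from cooperative vehicles (CoVs). Only a few streams fit in the available bandwidth, and the best choice changes as traffic moves. Many systems make this choice from meta-information, such as planned trajectories [2] or confidence maps [3].

Jia, Mao, Sun, Zhou and Niu [1] proposed *learning while scheduling*, which uses only the gains measured in earlier slots. Suppose two CoVs have gains that follow independent reflected random walks with step size $\sigma$. For this case they give an average regret bound of $O(\sigma^2\log^3(1/\sigma))$ for their MASS algorithm. The corresponding lower bound is $\Omega(\sigma^2)$ [4].

That work raises two questions which its model cannot express. The first is how learning compares with meta-information, and what is gained by combining them. The second, listed in [1] as future work, is how to schedule several sources whose gains are neither additive nor independent.

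We determine the optimal regret for both in one model. An action may request any set of streams, pay for a query, and return any mixture of exact and noisy linear measurements of the traffic state. There are three contributions.

1. **A complete classification (Theorem 1).** The optimal regret has one of seven orders. The order depends only on which actions can measure the gain difference across each decision boundary, and on whether the measurement is exact. The upper and lower bounds match up to constants.
2. **An exact constant (Theorem 2).** In the class of order $\sigma^2\log^2(1/\sigma)$, and without degenerate ties, the leading constant is an explicit integral over the decision boundaries.
3. **Consequences for CP (Section VI).** We compute the value of free, priced, exact and noisy meta-information. We also obtain the optimal leading term for multi-source scheduling with arbitrary overlaps.

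Section II reviews earlier work, and Section III sets up the model. Section IV describes the algorithms, which Section V analyzes. Section VI contains case studies, and Section VII concludes. The lemmas are proved in the appendices.

## II. Related Work

### A. Scheduling under Drift

**Independent sources.** Slivkins and Upfal [4] introduced Brownian restless bandits. For a fixed number of arms that reveal their states when played, they determined the regret to be $\sigma^2$ up to logarithmic factors. Chen, Golrezaei and Bouneffouf [6] studied independent autoregressive arms. We borrow two devices from [1], [4] and [6]. One is a high-probability modulus of continuity. The other is to spread the cost of an exploration over an idle period.

**Dependent sources.** C-MASS [5] schedules several CoVs and has an approximation guarantee for the selection problem within one frame. Drifting correlated rewards under bandit feedback are studied in [7], [8]. These works do not characterize the optimal regret as a function of the feedback structure.

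### B. Partial Monitoring and Side Information

Against a fixed comparator, finite partial monitoring games have four minimax rates in the horizon $T$: $0$, $\sqrt T$, $T^{2/3}$ and $T$ [9], [10]. Kirschner, Lattimore and Krause [11] proved the analogue for linear observations of a fixed parameter. Our cells, neighbor graph and tie sets come from this theory. When no feedback is exact, our types 4 and 5 correspond to its local and global observability. Our type 1 is close to the self-determinability condition for static problems in [12].

For stationary bandits, free observations are studied in [13] and Gaussian side observations in [14]. Our lower bounds follow the change-of-measure tradition of Lai and Robbins [15], and our main algorithm builds on action elimination [16]. To our knowledge, neither the classification under drift nor the exact value of meta-information has been obtained before.

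## III. System Model and Problem Formulation

### A. System Overview

The traffic state is a stationary, time-homogeneous Markov process $(Y_h)_{h\ge0}$ with continuous paths. It lives in a convex polyhedron $\Omega\subseteq\mathbb R^d$ with nonempty interior, possibly all of $\mathbb R^d$. The state in slot $t$ is $X_t=Y_{\sigma^2t}$. Thus $\sigma^2$ is the slot length on the time scale of the traffic. We write $L=\log(1/\sigma)$.

The ego vehicle has a set $\mathcal A$ of $K$ actions. The gain of action $a$, net of any price, is
$$g_a(x)=\mu_a+\langle v_a,x\rangle .$$

This form does not require sources to be additive. In [1], the gain is the total weight of the objects that CP recovers. Define the *pattern* of an object missed by the ego vehicle as the family of CoV subsets that would recover it. Let $x_P$ be the total weight of the objects with pattern $P$. The gain of a subset $S$ is then
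$$g_S(x)=\sum_{P\ni S}x_P. \tag{1}$$
This is linear in the state, whatever the overlaps and joint detections are.

### B. Procedure of Scheduling

**Decision.** In slot $t$, the ego vehicle chooses $a_t$ from earlier feedback. It knows the model and may randomize.

**Feedback.** At the end of the slot it receives
$$M_{a_t}X_t+\Sigma_{a_t}^{1/2}\zeta_t .$$
The $\zeta_t$ are independent standard Gaussian vectors, independent of $Y$. Each covariance $\Sigma_a$ may be singular, and the feedback need not include the gain. Define
$$H_a=M_a^\top(\ker\Sigma_a)\ \subseteq\ V_a=\operatorname{range}(M_a^\top).$$
Action $a$ reveals $\langle v,X_t\rangle$ exactly when $v\in H_a$. It gives an unbiased reading with Gaussian noise when $v\in V_a$.

We call the collection $(g_a,M_a,\Sigma_a)_{a\in\mathcal A}$ a *protocol*.

### C. Problem Formulation

Let $\Delta_a(x)=\max_bg_b(x)-g_a(x)$. The optimal average regret is
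$$R^*(\sigma)=\inf_{\text{policies}}\ \limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\Delta_{a_t}(X_t).$$
We fix the process and the protocol and let $\sigma\to0$.

**Cells and edges.** The *cell* of $a$ is $\mathcal C_a=\{x\in\Omega:\Delta_a(x)=0\}$. Let $[a]$ be the set of actions with the same gain function as $a$. Choose one representative of each such set whose cell has nonempty interior. These representatives are the *contenders*, and they form the set $\mathcal P$.

For distinct contenders, put
$$D_{ab}=g_a-g_b,\qquad u_{ab}=v_a-v_b\ne0,\qquad F_{ab}=\mathcal C_a\cap\mathcal C_b .$$
The pair $ab$ is an *edge*, and $a,b$ are *neighbors*, if $F_{ab}$ has dimension $d-1$. The *tie set* of an edge is
$$\mathcal T_{ab}=\{a'\in\mathcal A:F_{ab}\subseteq\mathcal C_{a'}\}.$$
The protocol is *simple* if $\mathcal T_{ab}=\{a,b\}$ for every edge.

**Types and classes.** For $\mathcal B\subseteq\mathcal A$, write $H(\mathcal B)=\sum_{a\in\mathcal B}H_a$ and $V(\mathcal B)=\sum_{a\in\mathcal B}V_a$. Table I attaches an increasing chain of subspaces $U_1\subseteq\dots\subseteq U_6$ to each edge. The *type* of the edge is the least $i$ with $u_{ab}\in U_i$. The *class* of the protocol is the largest type of any edge, or 0 if there are no edges.

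**Table I. Edge types and the rates proved in Theorem 1**

| $i$ | $U_i$ | How $D_{ab}$ can be measured | Rate |
|---|---|---|---|
| 1 | $H([a])\cap H([b])$ | exactly, from either side alone | $\sigma^2$ |
| 2 | $H(\mathcal T_{ab})$ | exactly, by tied actions | $\sigma^2L^2$ |
| 3 | $H(\mathcal A)$ | exactly, by any actions | $\sigma^{4/3}$ |
| 4 | $H(\mathcal A)+V(\mathcal T_{ab})$ | also using noisy readings of tied actions | $\sigma$ |
| 5 | $V(\mathcal A)$ | using noisy readings of any actions | $\sigma^{4/5}$ |
| 6 | $\mathbb R^d$ | not at all | $1$ |

For an ordered edge $(a,b)$, define
$$\kappa_{ab}=\operatorname{dist}\big(u_{ab},H([a])\big)^2,\qquad \kappa'_{ab}=\operatorname{dist}\big(u_{ab},V([a])\big)^2 .$$
These are the variance rates of the parts of $D_{ab}$ that cannot be seen from $a$ exactly, and cannot be seen from $a$ at all.

## IV. NESS: Nested-Elimination Sensor Scheduling

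NESS handles classes $i=2,3,4,5$. It discards poor contenders for a long interval and compares the remaining ones on shorter intervals.

For these four classes, set $\delta_0=\sigma,\ \sigma^{2/3},\ \sigma^{1/2},\ \sigma^{2/5}$, respectively. With a large constant $\Lambda$, define
$$\delta_j=2^{j/2}\delta_0,\qquad r_j=\Lambda\sqrt j\,\delta_j,\qquad m_j=\begin{cases}1,&i\le3,\\ \lceil\delta_j^{-2}\rceil,&i\ge4,\end{cases}$$
$$n_0=\lceil\delta_0^2/\sigma^2\rceil,\qquad n_j=Km_j+2n_{j-1}.$$
Since $m_j\le n_0$, we have $2^jn_0\le n_j\le(K+1)2^jn_0$. Hence $\sigma^2n_j\asymp\delta_j^2$.

Let $J$ be the largest $j$ with $\delta_j^2\le1/L$. The policy calls $\mathrm{NESS}(J,\mathcal P)$ repeatedly. Each such *root* call occupies a *block* of $n_J$ slots.

**Algorithm 1: $\mathrm{NESS}(j,S)$, for a connected set $S$ of contenders**

1. If $j=0$ or $|S|=1$, play a member of $S$ for $n_j$ slots and return.
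2. *(Duel option, for simple protocols of class 2.)* If $j<J$ and $|S|=2$, run the duel below for $n_j$ slots and return.
3. Run $m_j$ measurement rounds of $K$ slots. Each round reserves one slot for each action. An action is *local* if it lies in $\mathcal T_{ab}$ for an edge inside $S$. Play an action in its slot if it is local, or if $i\in\{3,4\}$ and this is the first round, or if $i=5$. Otherwise play a member of $S$.
4. Estimate $D_{ab}$ for each edge inside $S$. Sum along a spanning tree to obtain estimates $\hat g_a$, $a\in S$, up to a common shift.
5. Let $\hat a$ maximize $\hat g$. Let $S'$ be the connected component of $\hat a$ in $\{a\in S:\hat g_a\ge\hat g_{\hat a}-r_j\}$.
6. Call $\mathrm{NESS}(j-1,S')$ twice in succession.

Line 4 uses a fixed decomposition of $u_{ab}$ into vectors from the subspaces whose sum is $U_i$. Exact terms are read from the first round. Noisy terms are averaged over all $m_j$ rounds.

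**The duel.** Let $S=\{a,b\}$ and fix $\epsilon>0$. Play $b$ once and then start a run of $a$. Runs of the two actions alternate. We describe a run of $a$ that starts in slot $s$; runs of $b$ are symmetric.

Write $u=u_{ab}=u'+u''$ with $u'\in H_a$ and $u''\in H_b$. After one slot of the run, the estimated lead is
$$\hat D_1=\mu_a-\mu_b+\langle u',X_s\rangle+\langle u'',X_{s-1}\rangle .$$
Let $\Pi$ denote orthogonal projection. After $k$ slots, proceed as follows.

- If $k<L/\sigma$, set $\kappa(k)=\kappa_{ab}$ and $\hat D_k=\hat D_1+\langle\Pi_{H_a}u,X_{s+k-1}-X_s\rangle$.
- If $k\ge L/\sigma$, set $\kappa(k)=\kappa'_{ab}$. Average the readings of $\langle\Pi_{V_a}u,X_t\rangle$ over the last $\lceil1/\sigma\rceil$ slots of the run. Subtract their average over its first $\lceil1/\sigma\rceil$ slots, and add $\hat D_1$. The result is $\hat D_k$.

In slot $s+k$, stay with $a$ if
$$\hat D_k>\beta(k):=\sigma\sqrt{k\,\big(2\kappa(k)\log k+\epsilon L\big)}, \tag{2}$$
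and otherwise switch to $b$. The square-root padding follows [1], [4]. Here its size is tuned to the part of the gap that remains hidden.

**Pivoting for class 1.** No exploration is needed in this class. Keep an incumbent contender $a$. In each round of $K$ slots, play only actions in $[a]$, each at least once. This gives an estimate of $g_b-g_a$ for every neighbor $b$. The next incumbent is the estimated best among $a$ and its neighbors.

## V. Performance Analysis

### A. Assumptions

We assume that the state is locally Brownian, in the following sense.

- **(A1)** The stationary law has a density $p$ that is continuous and positive in the interior of $\Omega$.
- **(A2)** From any interior point, and until it reaches $\partial\Omega$, the process solves $dY=f(Y)\,dh+dW$. Here $W$ is a standard Brownian motion and $f$ is locally Lipschitz.
- **(A3)** For each $\eta\in(0,1)$ there are $C,c,h_0>0$ such that, for $h\le h_0$, the pair $(Y_0,Y_h)$ has density at most
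$$Ce^{-c|x|-c|y|}\,h^{-d/2}\exp\big(-(1-\eta)|x-y|^2/(2h)\big).$$

The model of [1], with a fixed candidate set, satisfies these assumptions. It is reflected Brownian motion in a cube. By the method of images, its transition density for $h\le1$ is at most a constant times the free one.

Every stable Ornstein–Uhlenbeck process with nonsingular noise also satisfies them, after a linear change of coordinates that standardizes the noise. In that case $(Y_0,(Y_h-Y_0)/\sqrt h)$ is Gaussian. Its covariance tends to $\operatorname{diag}(\Xi,\mathrm{Id})$, where $\Xi$ is the stationary covariance, and this gives (A3).

Throughout, $\sigma$ is sufficiently small. The letters $C,c$ denote positive constants independent of $\sigma$, which may change from line to line. For an interval $I$ of slots, let $\operatorname{osc}(I)=\max_{s,t\in I}|X_s-X_t|$.

**Lemma 1.** *Fix a nonconstant affine function $D$ and $\eta\in(0,1)$. Let $I$ have at most $n+1$ slots, with $\sigma^2n$ sufficiently small. For distinct $s,t\in I$ and all $r>0$, $z\ge0$:*

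*a) $\mathbb E\big[(1+|X_t|)^2;\ |D(X_t)|\le r\big]\le Cr$.*

*b) $\mathbb P\big(|D(X_t)|\le r,\ |X_t-X_s|\ge z\sigma\sqrt{|t-s|}\big)\le Cre^{-(1-\eta)z^2/2}$.*

*c) $\mathbb P\big(\max_{t\in I}|D(X_t)|\le r,\ \operatorname{osc}(I)\ge z\sigma\sqrt n\big)\le Cre^{-cz^2}$.*

*Parts b) and c) also hold with the condition on $D$ and the factor $r$ removed.*

The proof is in Appendix A. The next lemma collects the geometry. Put $\mathcal P_r(x)=\{a\in\mathcal P:\Delta_a(x)\le r\}$.

**Lemma 2.**

*a) For $a\in\mathcal P$ and $x\in\Omega$, the largest gain among $a$ and its neighbors is at least $g_a(x)+c\Delta_a(x)$. Every set $\mathcal P_r(x)$ with $r\ge0$ is connected, and so is $\mathcal P$.*

*b) $\mathbb P(|\mathcal P_r(X_t)|\ge3)\le Cr^2$.*

*c) If $a'\in\mathcal T_{ab}$, then $g_{a'}=(1-\lambda_{a'})g_a+\lambda_{a'}g_b$ for some $\lambda_{a'}\in[0,1]$.*

*d) Let $F'$ be a compact subset of the relative interior of $F_{ab}$. For some $\rho>0$, its closed $\rho$-neighborhood lies in the interior of $\Omega$, and there $\Delta_{a'}\ge\rho$ for all $a'\notin\mathcal T_{ab}$.*

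The proof is in Appendix B.

### B. Upper Bounds

**Lemma 3.** *Pivoting has average regret $O(\sigma^2)$ in class 1. For $\Lambda$ large enough, NESS without the duel option has average regret $O(\sigma^2L^2)$ in class 2 and $O(\delta_0^2)$ in classes 3, 4 and 5.*

The proof is in Appendix C. Let $dS$ be surface measure, or counting measure if $d=1$. Define
$$q_{ab}=\frac1{|u_{ab}|}\int_{F_{ab}}p\,dS,\qquad \Gamma=\frac12\sum_{(a,b)}q_{ab}\,(\kappa_{ab}+3\kappa'_{ab}). \tag{3}$$
The sum is over ordered edges.

**Lemma 4.** *For a simple protocol of class 2, NESS with the duel option has average regret at most $\big(\Gamma+\epsilon\sum_{(a,b)}q_{ab}+o(1)\big)\sigma^2L^2$.*

The proof is in Appendix D.

### C. Lower Bounds

Fix any policy and a slot $s$. Condition on its random seed and on all states and noises up to $s$. By the Markov property, the next $n$ slots are a run of a deterministic policy from a known state $x$. Renumber them $1,\dots,n$, and let $h=\sigma^2n$.

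Choose a unit vector $w$ and write $W=W^\perp+Bw$. The scalar Brownian motion $B$ is independent of $W^\perp$. We compare three laws for the run:

- Under $\mathbb P_x$, the feedback comes from the true process.
- Under $\mathbb Q$, it comes from $x+W$.
- Under $\tilde{\mathbb Q}$, it comes from $x+W^\perp$.

Call slot $t$ *exposed* if $w\not\perp H_{a_t}$, and *leaky* if $w\not\perp V_{a_t}$. Given $m\ge1$, let $\tau$ be the first slot that is exposed or is the $m$-th leaky slot. Set $\tau=n$ if there is none.

**Lemma 5.**

*a) Fix $\eta>0$ and a compact set $\mathcal N$ in the interior of $\Omega$. If the path stays in $\mathcal N$ on an event $E$, then $\mathbb P_x(E)\ge e^{-Ch}\,\mathbb Q(E)^{1+\eta}$.*

*b) Let the event $G$ be determined by $(a_1,\dots,a_\tau)$, the event $E_0$ by $W^\perp$, and the event $E$ by $B$. If $\mathbb Q(E)>0$ and $\sup_{[0,h]}|B|\le z$ on $E$, then*
$$\big|\mathbb Q(G\cap E_0\mid E)-\tilde{\mathbb Q}(G\cap E_0)\big|\le Cz\sqrt m .$$

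The proof is in Appendix E. This comparison yields both remaining lemmas.

**Lemma 6.** *If some edge has type $i\in\{1,3,4,5,6\}$, then $R^*(\sigma)$ is at least a positive constant times the rate in row $i$ of Table I.*

The proof is in Appendix F.

**Lemma 7.** *Let $\lambda_{ab}=\min\{\lambda_{a'}:a'\in\mathcal T_{ab}\setminus[a]\}>0$, with $\lambda_{a'}$ as in Lemma 2c. Every protocol satisfies*
$$\liminf_{\sigma\to0}\frac{R^*(\sigma)}{\sigma^2L^2}\ge\frac12\sum_{(a,b)}\lambda_{ab}\,q_{ab}\,(\kappa_{ab}+3\kappa'_{ab}).$$

The proof is in Appendix G.

### D. Optimal Regret

**Theorem 1 (Classification).** *Under (A1)–(A3), as $\sigma\to0$,*
$$R^*(\sigma)=\begin{cases}0&\text{in class }0,\\ \Theta(\sigma^2)&\text{in class }1,\\ \Theta(\sigma^2\log^2(1/\sigma))&\text{in class }2,\\ \Theta(\sigma^{4/3})&\text{in class }3,\\ \Theta(\sigma)&\text{in class }4,\\ \Theta(\sigma^{4/5})&\text{in class }5,\\ \Theta(1)&\text{in class }6.\end{cases}$$

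*Proof.* In class 0, connectedness leaves a single contender, which is always optimal. Lemma 3 gives the upper bounds in classes 1–5. In class 6, the regret is at most $\mathbb E\max_a\Delta_a(X_t)<\infty$.

Lemma 6 gives all lower bounds outside class 2. An edge of type 2 has $\kappa_{ab}>0$ or $\kappa_{ba}>0$, so Lemma 7 covers that class. ∎

**Theorem 2 (Exact Constant).** *Under (A1)–(A3), every simple protocol of class at most 2 satisfies*
$$R^*(\sigma)=(\Gamma+o(1))\,\sigma^2\log^2(1/\sigma),$$
*with $\Gamma$ given by (3).*

*Proof.* In classes 0 and 1, $\Gamma=0$ and Theorem 1 applies. In class 2, simplicity gives $\lambda_{ab}=1$. Combine Lemma 7 with Lemma 4, and let $\epsilon\downarrow0$. ∎

*Remark.* The exponents have a short explanation. A gap of size $\delta$ lasts about $\delta^2/\sigma^2$ slots, so ignoring it costs about $\delta^3/\sigma^2$. Resolving it costs about $\delta$, $1$, $1/\delta$ and $1/\delta^2$ for types 2, 3, 4 and 5. The two costs balance at $\delta_0$.

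For type 2, every scale between $\sigma$ and 1 contributes, with weight proportional to $\log(\delta/\sigma)$. A noisy stream tracks the state to accuracy about $\sqrt\sigma$. The scales above $\sqrt\sigma$ carry three quarters of the weight, which explains the coefficients in (3).

## VI. Case Studies

The statements in this section follow from the theorems. No simulation is involved.

### A. The Value of Meta-Information

Start with a simple protocol that has noise-free feedback and in which every action reveals its own gain, so that $v_a\in H_a=V_a$. Then $u_{ab}\in H_a+H_b$, and the class is at most 2. Let $\Gamma_0$ be its constant, and assume $\Gamma_0>0$.

Model meta-information as a reading of the whole state, delivered at the end of the slot. It is either exact or has independent Gaussian noise with a fixed nonsingular covariance. A *free* reading is appended to all feedback. A *priced* reading is obtained through a second copy of each action, whose gain is lower by a fixed positive price.

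**Corollary 1.** *The optimal regret is as in Table II. In the last column, the original feedback has been removed.*

**Table II. Optimal regret of scheduling architectures**

| Meta-information | With observed gains | Without observed gains |
|---|---|---|
| None | $(\Gamma_0+o(1))\sigma^2L^2$ | $\Theta(1)$ |
| Priced, noisy | $(\Gamma_0+o(1))\sigma^2L^2$ | $\Theta(\sigma^{4/5})$ |
| Priced, exact | $(\Gamma_0+o(1))\sigma^2L^2$ | $\Theta(\sigma^{4/3})$ |
| Free, noisy | $(\Gamma_0/4+o(1))\sigma^2L^2$ | $\Theta(\sigma)$ |
| Free, exact | $\Theta(\sigma^2)$ | $\Theta(\sigma^2)$ |

*Proof.* Priced copies are never optimal, so they change neither the tie sets nor (3). A free noisy reading leaves $\kappa_{ab}$ unchanged and lowers $\kappa'_{ab}$ from $\kappa_{ab}$ to 0. A free exact reading gives class 1.

In the last column, the first nonzero subspace is $U_6,U_5,U_3,U_4,U_1$, reading downward. In each case it equals $\mathbb R^d$. ∎

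In particular, every nontrivial class occurs. The table also gives a precise form to the thesis of [1]. Learning from gains is polynomially better than relying on meta-information alone, unless that information is both free and exact.

### B. Multi-Source Scheduling

**Corollary 2.** *Consider $K$ feasible CoV subsets with distinct gain functions of the form (1). Suppose the scheduled subset reveals at least its own gain exactly. Then $R^*(\sigma)=(\Gamma+o(1))\sigma^2L^2$. If $p$ is Gaussian with covariance $\Xi$, then*
$$\Gamma\le4\sqrt{2\log K}\ \max_a|\Xi^{-1/2}v_a| .$$

*Proof.* No vertex of a cube is a convex combination of two others, so Lemma 2c shows that the protocol is simple. Its class is at most 2, and Theorem 2 applies.

Since $\kappa'_{ab}\le\kappa_{ab}\le|u_{ab}|^2$, we have $\Gamma\le4\sum|u_{ab}|\int_{F_{ab}}p\,dS$, summed over unordered edges. Let $\bar x$ be the stationary mean. The divergence theorem on each cell gives
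$$\sum|u_{ab}|\int_{F_{ab}}p\,dS=-\sum_{a\in\mathcal P}\int_{\mathcal C_a}\langle v_a,\nabla p\rangle\le\mathbb E\max_a\langle v_a,\Xi^{-1}(X_t-\bar x)\rangle .$$
The Gaussian maximal inequality finishes the proof. ∎

Thus $2^N$ subsets enter this bound only through a factor of order $\sqrt N$.

For an explicit example, take $N$ independent reflected walks as in [1]. Schedule exactly $\ell$ of them, where $1\le\ell<N$, with additive gains. Edges are single swaps. The sum $\sum_{(a,b)}q_{ab}$ is the density at zero of a spacing between uniform order statistics, which equals $N$.

If each scheduled gain is observed, then $\kappa_{ab}=\kappa'_{ab}=1$ and $\Gamma=2N$. If only their sum is observed, then $\kappa_{ab}=\kappa'_{ab}=2-1/\ell$ and $\Gamma=2N(2-1/\ell)$. In this example, attributing the gain to individual sources saves less than a factor of two.

## VII. Conclusion

We have determined the order of the optimal regret for every finite linear scheduling protocol under diffusive mobility. For simple protocols of class 2, we have also found the leading constant. This gives the asymptotic value of meta-information and covers dependent multi-source gains.

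The results assume a known model and a fixed action set. They do not address the conjecture of [1] about MASS with changing candidates. The error terms may decay slowly and depend on $K$, and NESS needs an explicit list of edges. Efficient versions for exponentially many actions, and prices that shrink with $\sigma$, are left for further study.

## Appendix A: Proof of Lemma 1

Integrating (A3) over $y$ gives $p(x)\le Ce^{-c|x|}$. The integral of $(1+|x|)^2e^{-c|x|}$ over a slab of width $O(r)$ is $O(r)$. This proves a).

For b), use (A3) with $\eta/2$. Integrate first over $X_s-X_t$, which gives the factor $Ce^{-(1-\eta)z^2/2}$. Then integrate over $X_t$ in the slab.

For c), let $t_0$ be the first slot of $I$ and let $2^q\le n<2^{q+1}$. By binary expansion, $X_t-X_{t_0}$ is a sum of aligned dyadic increments inside $I$, at most one of each length $2^{q-l}$, $0\le l\le q$. There are at most $2^{l+1}$ increments of that length.

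Suppose each has norm below $c_1z\sqrt{l+1}\,\sigma2^{(q-l)/2}$. For a small absolute constant $c_1$, this forces $\operatorname{osc}(I)<z\sigma\sqrt n$. By b), the probability in c) is therefore at most
$$Cr\sum_{l\ge0}2^le^{-cz^2(l+1)}.$$
This is at most $Cre^{-cz^2}$ once $z$ exceeds a constant. For smaller $z$, use a).

Integrating over $\mathbb R^d$ instead of a slab proves the last assertion. ∎

## Appendix B: Proof of Lemma 2

a) The cells of the contenders cover $\Omega$, because they are closed and cells with empty interior are nowhere dense. A full-dimensional polyhedron is defined by its facet inequalities. Hence
$$\mathcal C_a=\{x\in\Omega:D_{ab}(x)\ge0\text{ for all neighbors }b\}.$$
For each action $a'$, the function $g_a-g_{a'}$ is nonnegative on this set. By the affine Farkas lemma, there are $\theta_b\ge0$ such that
$$g_{a'}-g_a\le\sum_{\text{neighbors }b}\theta_b\,(g_b-g_a)\quad\text{on }\Omega.$$
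There are finitely many pairs $a,a'$, so the first claim follows.

Next choose $x'\in\Omega$ with a unique optimal contender. Take it so close to $x$ that, at $x'$, every member of $\mathcal P_r(x)$ beats every contender outside that set. From any member, repeatedly move to a neighbor that is strictly better at $x'$. These paths stay in $\mathcal P_r(x)$ and all end at the same contender. Thus $\mathcal P_r(x)$ is connected. Taking $r$ large gives the claim for $\mathcal P$.

b) Fix three distinct contenders. If their vectors are not collinear, the event that all three lie in $\mathcal P_r(X_t)$ confines $X_t$ to two transverse slabs of width $O(r)$. It has probability $O(r^2)$.

Otherwise, label them so that $v_b=\lambda v_a+(1-\lambda)v_{a'}$ with $0<\lambda<1$. Then $g_b-\lambda g_a-(1-\lambda)g_{a'}$ is constant. Evaluating it in the interior of $\mathcal C_b$ shows that it is positive. On the event in question it is at most $r$, so the event is empty for small $r$.

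c) The affine function $g_a-g_{a'}$ vanishes on $F_{ab}$, so it equals $\lambda_{a'}D_{ab}$ for some scalar $\lambda_{a'}$. Evaluating in the interiors of $\mathcal C_a$ and $\mathcal C_b$ gives $0\le\lambda_{a'}\le1$.

d) The hyperplane $\{D_{ab}=0\}$ has interior points of $\Omega$ on both sides. The relative interior of $F_{ab}$ therefore lies in the interior of $\Omega$.

On $F_{ab}$, the function $\Delta_{a'}$ is affine and nonnegative. If it vanishes at a relative interior point, it vanishes on all of $F_{ab}$. So it is positive on $F'$ whenever $a'\notin\mathcal T_{ab}$. Compactness finishes the proof. ∎

## Appendix C: Proof of Lemma 3

**Class 1.** Fix a slot $t$ after the first $K$ rounds, and put $x=X_t$. Let $\omega$ be the oscillation over the preceding $K$ rounds and the current round up to $t$. Let $b_0,\dots,b_K$ be the incumbents of these rounds.

Every estimate used in them is within $C\omega$ of the corresponding difference at $x$. Lemma 2a gives
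$$g_{b_{l+1}}(x)\ge g_{b_l}(x)+c\Delta_{b_l}(x)-C\omega .$$
There are at most $K$ contenders, so the gain cannot strictly increase $K$ times. Hence some $\Delta_{b_l}(x)$ is $O(\omega)$. Each later step loses at most $C\omega$, so $\Delta_{a_t}(X_t)=O(\omega)$.

If the regret is positive, it equals $|D(X_t)|$ for one of the finitely many functions $D=D_{ab}$. It is also at most $C|X_t-X_{t-k}|$ for some $k\le K(K+1)$. Split according to $l\sigma\le|D(X_t)|<(l+1)\sigma$ and apply Lemma 1b. The expected regret is at most
$$C\sigma^2\sum_{l\ge0}(l+1)^2e^{-cl^2}=O(\sigma^2).$$

**Classes 2–5: the invariant.** All blocks have the same expected regret, so consider one block. The intervals that calls can occupy form a deterministic binary tree. There are at most $n_J/n_j$ intervals of level $j$.

Consider such an interval $I$ with $j\ge1$. If $i\ge4$, average $\zeta_t$ over the $m_j$ slots reserved for each action, and let $\bar\zeta(I)$ be the largest norm of these averages. If $i\le3$, set $\bar\zeta(I)=0$. There is a constant $C_0$ such that Line 4 gives
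$$|\hat g_a-\hat g_b-D_{ab}(X_t)|\le C_0\big(\operatorname{osc}(I)+\bar\zeta(I)\big)\qquad(a,b\in S,\ t\in I).$$

Call $I$ *quiet* if the right side is at most $r_j/2$. Call a call *expanded* if it reaches Line 3, and *sound* if all its strict ancestors are quiet. We claim that every sound call with $j<J$ satisfies
$$\mathcal P_{r_{j+1}/2}(X_t)\subseteq S\subseteq\mathcal P_{2r_{j+1}}(X_t)\qquad(t\in I). \tag{4}$$

Consider a sound, quiet, expanded call of level $j$, and a slot $t$ in it. By induction, or because the call is the root, its set $S$ contains $\mathcal P_{r_j/2}(X_t)$. Hence $\hat g_{\hat a}-\hat g_a$ is within $r_j/2$ of $\Delta_a(X_t)$ for all $a\in S$.

So $\mathcal P_{r_j/2}(X_t)$ contains $\hat a$, and all its members pass the threshold in Line 5. This set is connected by Lemma 2a, and thus lies in $S'$. Every member of $S'$ has regret at most $3r_j/2$. This proves (4) for both children.

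**Probabilities.** By (4), a sound call with $|S|=1$ has no regret. A sound non-root call with $|S|\ge2$ implies the event
$$A_I=\Big\{\max_{t\in I}|D_{ab}(X_t)|\le2r_{j+1}\text{ for some distinct }a,b\in\mathcal P\Big\}.$$
Lemma 1 and the independence of the noise give
$$\mathbb P(A_I)\le Cr_{j+1},\qquad \mathbb P(A_I,\ I\text{ not quiet})\le Cr_{j+1}e^{-c\Lambda^2j}, \tag{5}$$
with $c$ independent of $\Lambda$.

The sets $S$ shrink down the tree. By (4) and Lemma 2c, members of these sets and local actions have regret at most $2r_{j+1}$ throughout a sound non-root call, including its descendants. Any other action has regret at most $C(1+|X_t|)$.

In a measurement phase of level $j$, nonlocal actions can be played only in a deterministic set of $N_j$ slots. Here $N_j=0,\ K,\ K,\ Km_j$ for $i=2,3,4,5$. In each case
$$N_j/n_j\le C\delta_02^{-j}. \tag{6}$$
Summing over levels, such slots form a fraction $O(\delta_0)$ of any interval of the tree.

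**Regret per slot.** The following four terms cover all regret.

*(i) Sound calls of level 0.* By (5), they contribute $O(r_1^2)=O(\delta_0^2)$.

*(ii) Measurement phases of sound non-root calls.* By (5), (6) and Lemma 1a, they contribute at most
$$C\sum_{j=1}^{J-1}\frac{m_jr_{j+1}^2+N_jr_{j+1}}{n_j}\le C\sigma^2\sum_{j=1}^{J-1}(j+1)m_j+C\delta_0^2 .$$
For $i\le3$, the first term is $O(\sigma^2L^2)$ because $J\asymp L$. For $i\ge4$, we have $m_j\le2\delta_j^{-2}$, so it is $O(\sigma^2/\delta_0^2)=O(\delta_0^2)$.

*(iii) All slots of sound, expanded, non-root calls that are not quiet.* Cauchy–Schwarz, Lemma 1a and (5) give, for $t\in I$,
$$\mathbb E\big[1+|X_t|;\ A_I,\ I\text{ not quiet}\big]\le Cr_{j+1}e^{-c\Lambda^2j/2}.$$
The contribution is therefore at most
$$C\sum_{j\ge1}(r_{j+1}+\delta_0)\,r_{j+1}e^{-c\Lambda^2j/2}.$$
For large $\Lambda$, this is $O(\delta_0^2)$.

*(iv) The root.* Its measurement phase contributes $O(m_J/n_J)$. This is $O(\sigma^2L)$ for $i\le3$ and $O(\sigma^2L^2)$ for $i\ge4$. For large $\Lambda$, the root fails to be quiet with probability at most $Ce^{-c\Lambda^2J}\le\sigma^4$. By Cauchy–Schwarz, this event contributes $O(\sigma^2)$.

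Adding the four terms proves the lemma. ∎

## Appendix D: Proof of Lemma 4

**Costs outside duels.** The invariant (4) is unchanged. Terms (i), (iii) and (iv) of Appendix C total $O(\sigma^2L)$.

An expanded non-root call now has $|S|\ge3$. By Lemma 2b, term (ii) becomes at most
$$C\sum_{j<J}r_{j+1}^3/n_j\le C\sigma^2L\sum_{j<J}r_{j+1}=O(\sigma^2L),$$
because $r_J=O(1)$ and the $r_j$ grow geometrically. The parent of a duel is the root or has $|S|\ge3$. The same estimates therefore cover the first two slots of each sound duel.

It remains to bound the other slots of sound duels. In them, (4) shows that the optimal gain is $\max(g_a,g_b)$. We fix an ordered edge $(a,b)$, treat runs of $a$, and sum over ordered edges at the end. Write $D=D_{ab}$ and $u=u_{ab}$.

**Estimation error.** Let $\mathcal G$ be the event that both of the following hold in the block:

- $|X_t-X_{t'}|\le C_1\sigma\sqrt{|t-t'|L}$ for all $t,t'$.
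- Every average of $\lceil1/\sigma\rceil$ consecutive $\zeta_t$ has norm at most $C_1\sqrt{\sigma L}$.

Since $n_J\le\sigma^{-2}$, a union bound gives $\mathbb P(\mathcal G^c)\le\sigma^4$ for large $C_1$. Regret in a sound duel is at most $2r_J=O(1)$ per slot, so we may work on $\mathcal G$.

For a run starting at $s$, put $w_k=u-\Pi_{H_a}u$ if $k<L/\sigma$, and $w_k=u-\Pi_{V_a}u$ otherwise. Then $|w_k|^2=\kappa(k)$ and
$$D(X_{s+k})=\hat D_k+\langle w_k,X_{s+k}-X_s\rangle+e_k,\qquad |e_k|\le C\sigma(\sqrt L+\sqrt k). \tag{7}$$
Indeed, one-slot delays contribute $O(\sigma\sqrt L)$. The two averages contribute $O(\sqrt{\sigma L})$, which is $O(\sigma\sqrt k)$ whenever they are used. In particular, $e_k=o(\beta(k))$ uniformly for $k>\sqrt L$.

Every remaining slot is $t=s+k$ for the run that contains slot $t-1$. Its regret is $\max(-D(X_t),0)$ if the duel stays and $\max(D(X_t),0)$ if it switches. By (2) and (7), a positive regret in either case equals $|D(X_t)|$ and is at most $\rho_k:=C_2\sigma\sqrt{kL}$, for a constant $C_2$.

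**Decisions with $k\le\sqrt L$.** By Lemma 1a, these contribute $O(\sigma^2L^{3/2})$ per slot.

**Staying with $k>\sqrt L$.** Positive regret requires $|w_k|\,|X_t-X_{t-k}|\ge(1-o(1))\beta(k)$. This is impossible if $w_k=0$. Otherwise, since $\kappa(k)\le|u|^2$, it requires
$$|X_t-X_{t-k}|\ge(1-o(1))\,\sigma\sqrt{k\,(2\log k+\epsilon L/|u|^2)}. \tag{8}$$

The grid $\{\lceil(1+1/L)^l\rceil:l\ge0\}$ has $O(L^2)$ points up to $n_J$. It contains some $k'\le k$ with $k-k'\le k/L$. On $\mathcal G$, we have $|X_{t-k}-X_{t-k'}|\le C_1\sigma\sqrt k$. So (8) also holds with $k'$ in place of $k$, and $|D(X_t)|\le2\rho_{k'}$.

Apply Lemma 1b with $\eta$ small in terms of $\epsilon/|u|^2$. Since $\log k'\le2L$, this joint event has probability at most $C\rho_{k'}\sigma^c/k'$. The contribution per slot is therefore at most
$$\sum_{k'}C\rho_{k'}^2\,\sigma^c/k'=O(\sigma^{2+c}L^3).$$

**Switching with $k>\sqrt L$.** Spread the regret evenly over the $k$ slots of the completed run. Each slot is charged at most once.

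We have $\hat D_k\le\beta(k)$. We also have $\hat D_{k-1}>\beta(k-1)\ge(1-o(1))\beta(k)$, because $\kappa(\cdot)$ is nonincreasing. With $\omega=\operatorname{osc}([s,s+k])$, equation (7) gives
$$|D(X_{t'})-\beta(k)|\le2|u|\,\omega+o(\beta(k))\qquad(s\le t'\le s+k). \tag{9}$$

First suppose $\omega>\sigma\sqrt k\,L^{1/4}$, and let $2^{l-1}<k\le2^l$. The charge to a slot $t'$ is at most $C\rho_{2^l}2^{-l}$. Consider the slots of the block within distance $2^l$ of $t'$. On them $|D|\le C\rho_{2^l}$, by (9) and $\mathcal G$, and the oscillation is at least $\sigma2^{(l-1)/2}L^{1/4}$. By Lemma 1c, the expected charge is at most
$$C\sum_l\rho_{2^l}^2\,2^{-l}e^{-c\sqrt L}=o(\sigma^2).$$

Now suppose $\omega\le\sigma\sqrt k\,L^{1/4}$. By (9), the gap $\delta=D(X_{t'})$ equals $(1+o(1))\beta(k)$. In particular, $X_{t'}\in\mathcal C_a$ and $\log k\le2\log(\delta/\sigma)$. Moreover, $\delta>\sqrt\sigma L^2$ implies $k\ge L/\sigma$.

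The charge equals $(1+o(1))\beta(k)^2/(k\delta)$. It is thus at most $(1+o(1))\phi(\delta)$, where
$$\phi(\delta)=\frac{\sigma^2}{\delta}\big(4\bar\kappa(\delta)\log(\delta/\sigma)+\epsilon L\big)\mathbf 1\{\delta\ge\sigma\},\qquad \bar\kappa(\delta)=\begin{cases}\kappa_{ab},&\delta\le\sqrt\sigma L^2,\\ \kappa'_{ab},&\delta>\sqrt\sigma L^2.\end{cases}$$

On the event $\{X_{t'}\in\mathcal C_a\}$, the gap has density
$$q(\delta)=|u|^{-1}\int_{\mathcal C_a\cap\{D=\delta\}}p\,dS .$$
This density is bounded. Also $\limsup_{\delta\downarrow0}q(\delta)\le q_{ab}$ by the reverse Fatou lemma. Here we use that $\mathcal C_a$ is closed, that $p$ is continuous at relative interior points of $F_{ab}$, and that $p(x)\le Ce^{-c|x|}$.

The range $\delta>1/L$ contributes $O(\sigma^2L\log L)$ to $\int\phi\,q$. On the remaining range,
$$\int_\sigma^{1/L}\phi(\delta)\,d\delta=\Big(\frac{\kappa_{ab}+3\kappa'_{ab}}2+\epsilon+o(1)\Big)\sigma^2L^2 .$$
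Summing over ordered edges proves the lemma. ∎

## Appendix E: Proof of Lemma 5

a) Replace $f$ by a bounded Lipschitz function that agrees with it near $\mathcal N$. This does not change $\mathbb P_x(E)$. The conditional law of the actions given the path is the same under $\mathbb P_x$ and $\mathbb Q$. By Girsanov's theorem, the density of the modified law with respect to $\mathbb Q$ is
$$Z=\exp\Big(\int_0^h\langle f,dW\rangle-\tfrac12\int_0^h|f|^2\Big),$$
where $f$ is evaluated along the path. Boundedness gives $\mathbb E_{\mathbb Q}Z^{-1/\eta}\le e^{Ch}$. The claim now follows from Hölder's inequality:
$$\mathbb Q(E)\le\mathbb P_x(E)^{1/(1+\eta)}\big(\mathbb E_{\mathbb Q}Z^{-1/\eta}\big)^{\eta/(1+\eta)} .$$

b) Condition on $W$. The sequence $(a_1,\dots,a_\tau)$ is determined by the feedback received before slot $\tau$.

In such a slot $w\perp H_{a_t}$, which means that $M_{a_t}w\in\operatorname{range}\Sigma_{a_t}$. The two feedback laws are Gaussians with the same covariance, and their means differ by $B_{\sigma^2t}M_{a_t}w$. On $E$, their relative entropy is at most $Cz^2$. It is zero unless the slot is leaky.

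Fewer than $m$ leaky slots precede $\tau$. The chain rule and Pinsker's inequality give, on $E$,
$$\big|\mathbb Q(G\mid W)-\tilde{\mathbb Q}(G\mid W^\perp)\big|\le Cz\sqrt m .$$
Integrate over $E_0\cap E$, using the independence of $B$ and $W^\perp$. ∎

## Appendix F: Proof of Lemma 6

Let $ab$ have type $i$, and write $u=u_{ab}$ and $D=D_{ab}$. If $i\ge3$, choose a unit vector $w\perp U_{i-1}$ with $\alpha=\langle w,u\rangle>0$. If $i=1$, take $w=u/|u|$ and $\alpha=|u|$. Put $\chi=(2+|u|)/\alpha$.

Fix a relative interior point $y$ of $F_{ab}$, and take $\rho\le1$ from Lemma 2d for $F'=\{y\}$. For a small constant $\gamma$, choose $n$ and $m$ as follows.

| $i$ | $n$ | $m$ | Consequence of $\tau<n$ |
|---|---|---|---|
| 1 | $1$ | $1$ | cannot occur |
| 3 | $\lceil\sigma^{-2/3}\rceil$ | $n$ | a play outside $\mathcal T_{ab}$ |
| 4 | $\lceil\gamma/\sigma\rceil$ | $n$ | cannot occur |
| 5 | $\lceil\sigma^{-6/5}\rceil$ | $\lceil\gamma\sigma^{-4/5}\rceil$ | $m$ plays outside $\mathcal T_{ab}$ |
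| 6 | $\lceil\gamma/\sigma^2\rceil$ | $1$ | cannot occur |

The last column follows from the choices of $w$, $n$ and $m$. Put $\delta=\sigma\sqrt n$, so that $h=\delta^2$. Choose $\gamma$ so small that $(1+2\chi)\delta<\rho/2$ and the error in Lemma 5b, with $z=2\chi\delta$, is at most $1/4$.

Suppose the starting state satisfies $|x-y|\le\rho/2$ and $|D(x)|\le\delta$. By (A1), this has stationary probability at least $c\delta$. Define
$$E_0=\Big\{\sup_{[0,h]}|W^\perp|\le\delta\Big\},\qquad E_\pm=\Big\{\sup_{[0,h]}|B|\le2\chi\delta,\ \ \pm B\ge\chi\delta\text{ on }[h/2,h]\Big\}.$$
By Brownian scaling, these events have fixed positive probabilities. On $E_0\cap E_\pm$, the path stays within $\rho$ of $y$, and $\pm D(X_t)\ge\delta$ for $n/2\le t\le n$.

Set $\lambda_{a'}=1$ for $a'\notin\mathcal T_{ab}$. Let $G_+$ be the event that $\tau<n$, or that at least half of the slots in $[n/2,n]$ have $\lambda_{a_t}\ge1/2$. Let $G_-$ be its complement. Both are determined by $(a_1,\dots,a_\tau)$.

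On $G_\pm\cap E_0\cap E_\pm$, the total regret is at least $cn\delta$:

- If $\tau=n$, then at least $n/4$ slots have regret at least $\delta/2$, by Lemma 2c and 2d.
- If $\tau<n$ and $i=3$, the regret is at least $\rho$, while $n\delta\asymp1$.
- If $\tau<n$ and $i=5$, the regret is at least $\rho m$, while $n\delta\asymp m$.

For one of the two signs, $\tilde{\mathbb Q}(G_\pm\cap E_0)\ge\mathbb Q(E_0)/2$. The pointwise bound in Appendix E, integrated over $E_0\cap E_\pm$, then gives
$$\mathbb Q(G_\pm\cap E_0\cap E_\pm)\ge\tfrac14\,\mathbb Q(E_0)\,\mathbb Q(E_\pm).$$
By Lemma 5a, this event also has $\mathbb P_x$-probability bounded below.

Every window of $n$ slots thus has expected regret at least $cn\delta^2$. Hence $R^*(\sigma)\ge c\delta^2$, which is the stated rate in each case. ∎

## Appendix G: Proof of Lemma 7

Fix $\epsilon\in(0,1/4)$ and $\theta>1$, and put $\gamma=L^{-1/4}$. For each edge, fix a compact subset $F'_{ab}=F'_{ba}$ of the relative interior of $F_{ab}$. By Lemma 2c and 2d, the only optimal contenders there are $a$ and $b$. So the sets chosen for different edges are disjoint.

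Call $x$ a *test point* of the ordered edge $(a,b)$ if $x=y+\delta u_{ab}/|u_{ab}|^2$ with $y\in F'_{ab}$ and one of the following holds.

- *Low range:* $\sigma^{1-\epsilon}\le\delta\le\sigma^{1/2+\epsilon}$ and $\kappa:=\kappa_{ab}>0$. Put $U=H([a])$.
- *High range:* $\sigma^{1/2}\le\delta\le\sigma^\epsilon$ and $\kappa:=\kappa'_{ab}>0$. Put $U=V([a])$.

Write $u=u_{ab}$ and $D=D_{ab}$, so that $\delta=\delta(x)=D(x)$. Set
$$n=n(x)=\left\lceil\frac{\theta\delta^2}{4\kappa\sigma^2\log(\delta/\sigma)}\right\rceil .$$
Then $h\asymp\delta^2/L$ and $n=(\delta/\sigma)^{2-o(1)}\le\sigma^{-2}$. All $o(1)$ terms below are uniform over test points and policies.

**Step 1: the cost of one window.** We claim that
$$\mathbb E_x\sum_{t=1}^n\Big(\mathbf 1\{|X_t-x|\le2\gamma\delta\}+L^{-2}\Big)\Delta_{a_t}(X_t)\ge(1-o(1))\lambda_{ab}\,\delta. \tag{10}$$

Let $w$ be the unit vector along $u-\Pi_Uu$, so that $\langle u,w\rangle=\sqrt\kappa$. Let $G$ be the event that all $n$ actions lie in $[a]$. Take $m=n$ in the low range and $m=1$ in the high range.

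In both ranges, $\tau<n$ implies $a_\tau\notin[a]$. So $G$ is determined by $(a_1,\dots,a_\tau)$. For $z\le L\delta$, the error in Lemma 5b is $O(L\delta^2/\sigma)$ in the low range and $O(L\delta)$ in the high range. In both cases it is $O(L\sigma^\epsilon)\le\gamma/2$.

Let $E_0=\{\sup_{[0,h]}|W^\perp|\le\gamma\delta\}$ and $E_1=\{\sup_{[0,h]}|B|\le\gamma\delta\}$. Both have probability $1-o(1)$, since $\gamma\delta/\sqrt h\to\infty$. On every event to which we apply Lemma 5a, the path stays within $2L\delta=o(1)$ of $x$. It therefore stays in the neighborhood given by Lemma 2d.

*Case 1: $\tilde{\mathbb Q}(G\cap E_0)\le\gamma$.* By Lemma 5b, the event $G^c\cap E_0\cap E_1$ has $\mathbb Q$-probability $1-o(1)$. By Lemma 5a, the same holds under $\mathbb P_x$.

On this event the path stays within $2\gamma\delta$ of $x$, and some action outside $[a]$ is played. By Lemma 2c and 2d, that action has regret at least $(1-o(1))\lambda_{ab}\delta$. This gives (10).

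*Case 2: $\tilde{\mathbb Q}(G\cap E_0)>\gamma$.* For $(1-\gamma)n\le t\le n$, let
$$E'_t=\Big\{\sqrt\kappa\,B_{\sigma^2t}\le-(1+\gamma+|u|\gamma)\delta,\ \ \sup_{[0,h]}|B|\le L\delta\Big\}.$$
The Gaussian tail estimate shows that the first condition has probability $(\delta/\sigma)^{-2/\theta+o(1)}$. The second fails with probability at most $Ce^{-cL^3}$, which is negligible in comparison. By Lemma 5b,
$$\mathbb Q(G\cap E_0\cap E'_t)\ge\tfrac\gamma2\,\mathbb Q(E'_t)=(\delta/\sigma)^{-2/\theta+o(1)} .$$

On this event $D(X_t)\le-\gamma\delta$, so slot $t$ has regret at least $\gamma\delta$. Apply Lemma 5a with $1+\eta<\theta$ and sum over $t$. The left side of (10) is at least
$$L^{-2}\,\gamma n\cdot\gamma\delta\cdot(\delta/\sigma)^{-2(1+\eta)/\theta-o(1)}=\delta\,(\delta/\sigma)^{2-2(1+\eta)/\theta-o(1)}\ge\delta .$$
This proves (10) in the second case too.

**Step 2: averaging over windows.** Return to the original numbering of slots. If $X_s$ is a test point and $s<t\le s+n(X_s)$, define
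$$\omega_{s,t}=\frac{\mathbf 1\{|X_t-X_s|\le2\gamma\,\delta(X_s)\}+L^{-2}}{n(X_s)} .$$
Otherwise set $\omega_{s,t}=0$. We show that $\sum_s\omega_{s,t}\le1+o(1)$ on every path.

Since $n(X_s)\ge t-s$, the terms $L^{-2}/n(X_s)$ total at most $L^{-2}\sum_{k\le\sigma^{-2}}1/k=o(1)$.

Suppose two starting slots $s,s'$ both have indicator 1. Then
$$|X_s-X_{s'}|\le2\gamma\big(\delta(X_s)+\delta(X_{s'})\big).$$
So the two points belong to the same ordered edge, and their gaps agree within a factor $1+o(1)$. The two ranges are separated by a factor $\sigma^{-\epsilon}$, so the points lie in the same range. Their window lengths therefore agree within a factor $1+o(1)$. The number of such starting slots is at most the largest of these lengths. Hence the indicator terms total at most $1+o(1)$.

Multiply the regret of slot $t$ by $\sum_s\omega_{s,t}$, exchange the sums, and apply (10). The last $\sigma^{-2}$ starting slots have no effect as $T\to\infty$. We obtain
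$$R^*(\sigma)\ge(1-o(1))\sum_{(a,b)}\lambda_{ab}\,\mathbb E\Big[\frac{\delta(X_s)}{n(X_s)};\ X_s\text{ is a test point of }(a,b)\Big].$$

**Step 3: integration.** Use the continuity of $p$ and substitute $\xi=\log(\delta/\sigma)/L$. The expectation above equals
$$(1+o(1))\,\frac{4\sigma^2L^2}{\theta\,|u_{ab}|}\int_{F'_{ab}}p\,dS\ \left(\kappa_{ab}\int_\epsilon^{1/2-\epsilon}\xi\,d\xi+\kappa'_{ab}\int_{1/2}^{1-\epsilon}\xi\,d\xi\right).$$
First let $\sigma\to0$. Then let $\epsilon\downarrow0$ and $\theta\downarrow1$, and let $F'_{ab}$ exhaust the relative interior of $F_{ab}$. The two integrals in parentheses tend to $1/8$ and $3/8$, which gives the stated bound. ∎
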